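# Self-trimming of multiply robust weights under extreme propensity scores

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiply robust empirical likelihood estimators are believed to tolerate propensity scores near zero or one. We show in what sense this is true when one working propensity model is correct. For bounded outcomes, a completed version of the estimator attains the minimax error of every design at every confidence level, up to a factor determined by the complexity of the working models. It needs no overlap bound and no tuning. The factor is of order $\sqrt{\log n}$ for standard nonlinear models, and is asymptotically constant under smoothness conditions. The original estimator obeys the same asymptotic bound under an additional tail condition, but has no such guarantee uniformly over designs. When the inverse probability weights have power-law tails and infinite variance, these bounds have lighter than Gaussian tails, and no asymptotically linear estimator attains them uniformly over outcome laws. If the working models also capture the outcome regression in the tails, then under further moment conditions the norm of the weights gives confidence intervals without bias correction.

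**KEYWORDS** Average treatment effect; empirical likelihood; minimax; multiple robustness; weak overlap

## 1. Introduction

Let $T$ be a binary treatment, $X$ a covariate vector, $Y_1,Y_0$ the potential outcomes and $Y=Y_T$. We estimate $\Delta=E(Y_1)-E(Y_0)$ from $n\ge2$ independent copies of $(X,T,Y)$. We assume that $(Y_1,Y_0)$ is independent of $T$ given $X$, and that $\pi(X)=\Pr(T=1\mid X)$ lies in $(0,1)$. Write $p_1=\pi$, $p_0=1-\pi$ and $m^t(X)=E(Y_t\mid X)$. We call the law of $(X,T)$ the *design*.

Inverse probability weighting (IPW) gives a subject in arm $t$ the weight $1/\{np_t(X)\}$. When $E(1/p_t)=\infty$, IPW and its augmented version (AIPW) generally have infinite variance, and root-$n$ estimation fails (Khan and Tamer 2010). The usual remedy is trimming. Ma and Wang (2020) and Dorn (2025) developed inference after trimming under power-type tail conditions. For known propensities, Wang, Agarwal and Dudík (2017), Ma et al. (2022) and Mou et al. (2023) obtained minimax mean squared errors, and Orenstein (2022) selected a threshold adaptively.

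The multiply robust estimator of Wang (2019) builds on Qin and Zhang (2007) and Han and Wang (2013). It calibrates empirical likelihood (EL) weights on several fitted propensity and outcome models. Like Han (2014), Wang argues heuristically and by simulation that it avoids extreme weights. However, its variance formulas require finite inverse moments of $p_t$, which fail even in one of that paper's simulation designs (Example 2 below).

Two earlier results are closest to this claim. Tan (2010) constructed related likelihood estimators that stay within the range of the outcomes. Karampatziakis, Langford and Mineiro (2020) bounded the bias of an EL estimator with known propensities in terms of the largest possible weight. Neither gives a rate without overlap.

In this paper, we ask how much trimming these weights do by themselves, and whether it is the right amount. Assuming that one propensity model is correct, we show that:

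1. For bounded outcomes, a completed estimator is minimax in finite samples, for each design and all confidence levels, up to a model complexity factor. All models may be fitted on the same sample, and the correct one need not be identified.
2. Under smoothness conditions the factor is asymptotically constant. Under a further tail condition, the same bound holds for Wang's estimator itself.
3. Under power-law tails with infinite variance, no asymptotically linear estimator is minimax at all confidence levels. This covers IPW and AIPW with the true propensity and any deterministic trimming threshold.
4. Under the conditions of items 2 and 3, a moment condition and a condition on the regression in the tails, Wang's estimator admits simple confidence intervals whose length has the order of the minimax error.

Section 2 defines the estimators, and Section 3 states the theory. Sections 4 and 5 contain examples and a discussion. Proofs are in the Appendix.

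## 2. Methodology

Take propensity models $\pi_l(x,\beta_l)\in[0,1]$, $l=1,\dots,L$, and outcome models $m_k^t(x,\gamma_k^t)$, $k=1,\dots,K$. Put $\theta=(\beta,\gamma)$, $d=1+L+K$ and
$$g_t(x,\theta)=\{1,\pi_1(x,\beta_1),\dots,\pi_L(x,\beta_L),m_1^t(x,\gamma_1^t),\dots,m_K^t(x,\gamma_K^t)\}^T.$$
Each $\hat\beta_l$ is computed from the pairs $(X_i,T_i)$. It maximizes the binomial log likelihood $\ell$, or comes within 1 of the supremum if there is no maximizer. The estimator $\hat\gamma$ is arbitrary.

For each arm $t$, maximize $\sum_{i:T_i=t}\log w_i$ subject to
$$w_i\ge0,\qquad \sum_{i=1}^n w_i\,g_t(X_i,\hat\theta)=\frac1n\sum_{i=1}^n g_t(X_i,\hat\theta).\tag{1}$$
Wang's weights $\hat w_t$ solve this problem with the extra restriction $w_i=0$ for $T_i\ne t$. They need not exist. When they do,
$$\hat\Delta_{mr}=\sum_i(\hat w_{1i}-\hat w_{0i})Y_i .$$

The *completed* weights $\tilde w_t$ are any solution without the extra restriction. They always exist, since uniform weights satisfy (1). Put $\tilde Y_{ti}=Y_i$ if $T_i=t$. Otherwise let $\tilde Y_{ti}$ be any value in the outcome range, such as a clipped prediction. Define
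$$\tilde\Delta=\sum_i\tilde w_{1i}\tilde Y_{1i}-\sum_i\tilde w_{0i}\tilde Y_{0i}.$$
Allowing a constrained likelihood to put mass on unobserved points is a known device (Grendár and Špitalský 2017; Karampatziakis, Langford and Mineiro 2020). Here those points are the subjects of the other arm.

For either set of weights, the Karush–Kuhn–Tucker conditions give an *implied propensity* $q=c^Tg_t(\cdot,\hat\theta)$ with
$$nw_i\,q(X_i)=1(T_i=t),\qquad \sum_i q(X_i)=n_t,\tag{2}$$
where $n_t$ is the size of arm $t$. The second identity follows from the first and (1). For the completed weights, $q(X_i)\ge0$ for all $i$. When $g_t=(1,\pi)^T$, the treated weights have the form $1/\{n(c_0+c_1\pi)\}$, so the likelihood chooses a ridge constant $c_0$ from the data.

The two estimators can be compared through the observable gap
$$G=\sum_{t}\sum_{i:T_i=t}\log(\tilde w_{ti}/\hat w_{ti})\ge0 .$$
If the implied propensities of Wang's weights are nonnegative on the whole sample, then $G=0$ and $\tilde\Delta=\hat\Delta_{mr}$.

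## 3. Optimality and asymptotic theory

Outcomes lie in $[0,1]$ unless stated otherwise. For $s\ge1$, let $b_t(s)$ be the unique positive root of $nb^2E\{1/(p_t+b)\}=s$. Define
$$r_{nt}(s)=E\Big\{\frac{b_t(s)}{p_t+b_t(s)}\Big\}=\frac{s}{nb_t(s)},\qquad r_n(s)=\max_t r_{nt}(s).$$
Since $b_t$ is increasing and $r_{nt}^2=(s/n)E\{1/(p_t+b_t)\}$,
$$r_n(s)\le r_n(\lambda s)\le\sqrt\lambda\,r_n(s)\qquad(\lambda\ge1).\tag{3}$$

If both $E(1/p_t)$ are finite, then $r_n(1)\asymp n^{-1/2}$. Under the power law
$$\Pr\{\min(\pi,1-\pi)\le x\}\asymp x^\alpha\quad(x\to0),\qquad 0<\alpha<1,\tag{4}$$
we have $\max_tE\{b/(p_t+b)\}\asymp b^\alpha$ for bounded $b$. Hence $r_n(s)\asymp(s/n)^{\alpha/(1+\alpha)}$ for $1\le s\le n$.

### 3.1. Finite-sample optimality

Let $\mathcal F_t$ be the class of all functions $c^Tg_t(\cdot,\theta)$. The *complexity* $\kappa$ may be either of the following:

- $\kappa=v$, if each $\mathcal F_t$ lies in a linear space of dimension at most $v$;
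- $\kappa=v\log n$, if the subgraphs of each $\mathcal F_t$ have Vapnik–Chervonenkis (VC) dimension at most $v$.

The VC dimension is finite for models computed by finitely many arithmetic operations and exponentials (Anthony and Bartlett 1999, Theorem 8.14). This includes all four working models of Wang (2019). Put
$$\Gamma=\big[\ell(\pi)-\max_l\ell\{\pi_l(\cdot,\hat\beta_l)\}\big]_+ ,$$
so that $\Gamma\le1$ whenever one propensity model is correct.

**Theorem 1.** *For any design and any $s\ge1$, put $S=\kappa+s$. With probability at least $1-8e^{-s}$,*
$$|\tilde\Delta-\Delta|\le r_n(S)\{60+8\sqrt{\Gamma/S}\},$$
*and, if $\hat\Delta_{mr}$ exists,*
$$|\hat\Delta_{mr}-\Delta|\le r_n(S)\{60+8\sqrt{\Gamma/S}+6\sqrt{G/S}\}.$$
*The right sides also bound $\|\tilde w_0\|_2+\|\tilde w_1\|_2$ and $\|\hat w_0\|_2+\|\hat w_1\|_2$, respectively.*

The last statement bounds every individual weight. Using (3) and integrating over $s$ gives the following.

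**Corollary 1.** *If one propensity model is correct, then for all $s\ge1$,*
$$\Pr\{|\tilde\Delta-\Delta|>68\sqrt{1+\kappa}\,r_n(s)\}\le8e^{-s},$$
*and $E(\tilde\Delta-\Delta)^2\le C\kappa\,r_n(1)^2$ for an absolute constant $C$.*

The next theorem shows that $r_n(s)$ is the right benchmark, even when the design is known. Part (a) is a standard two-point bound, the confidence-level analogue of those in Wang, Agarwal and Dudík (2017) and Ma et al. (2022).

**Theorem 2.** *Fix the design, and take suprema over all laws of the potential outcomes in $[0,1]$ given $X$.*

*(a) Every estimator $\check\Delta$ satisfies, for all $s\ge1$,*
$$\sup\Pr\{|\check\Delta-\Delta|\ge r_n(s)/4\}\ge e^{-s}/4.$$

*(b) Assume (4). Suppose that, when the outcomes are Bernoulli$(1/2)$ and independent of $X$,*
$$\check\Delta=\sum_i\varphi_n(X_i,T_i,Y_i)+o_p\{r_n(1)\}$$
*for nonrandom functions $\varphi_n$. Then there is no constant $C$ such that*
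$$\limsup_{n\to\infty}\,\sup\Pr\{|\check\Delta-\Delta|>Cr_n(s)\}\le e^{-s}\quad\text{for all }s\ge1.\tag{5}$$

With $g_t=(1,\pi)^T$ we have $\kappa=2$, so $\tilde\Delta$ satisfies (5). By part (b), no deterministic sequence of trimming thresholds achieves this for IPW, or for AIPW with fixed regressions.

### 3.2. Asymptotic theory

We now fix the distribution and the models, and use the following conditions for $t=0,1$.

**(C1)** For some $\theta_*$, $\sqrt n(\hat\theta-\theta_*)$ has a normal limit, and $\pi_1(\cdot,\beta_{1*})=\pi$.

**(C2)** The components of $g_t(X,\theta_*)$ are linearly independent random variables. There is a function $H\ge1$ with $EH(X)^2<\infty$ such that, near $\theta_*$, $g_t$ is twice continuously differentiable in $\theta$ and
$$\|g_t\|,\ \|\partial_\theta g_t\|,\ \|\partial_\theta\log\pi_1\|,\ \|\partial_\theta\log(1-\pi_1)\|\le H,\qquad\|\partial_\theta^2g_t\|\le H^2.$$

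**(C3)** With $h_c=c^Tg_t(X,\theta_*)$,
$$\zeta(M)=\sup_{0<\|c\|\le1}\frac{E\{|h_c|\,1(|h_c|>Mp_t)\}}{E\min(|h_c|,h_c^2/p_t)}\longrightarrow0\quad(M\to\infty).$$

Conditions (C1) and (C2) are of the usual type for possibly misspecified fits (White 1982), and involve no inverse moment of $p_t$. Given (C2), condition (C3) holds in the classical case $E(\|g_t\|^2/p_t)<\infty$: its numerator is $O(\|c\|^2/M)$, and its denominator is at least a multiple of $\|c\|^2$. Example 1 verifies it in an infinite-variance setting.

**Theorem 3.** *(a) Under (C1) and (C2), there is a constant $C$, depending on the distribution and the models, such that*
$$\limsup_{n\to\infty}\Pr\{|\tilde\Delta-\Delta|>Cr_n(s)\}\le e^{-s}\quad\text{for all }s\ge1.$$

*(b) If (C3) also holds, then $\hat\Delta_{mr}$ exists with probability tending to one and satisfies the same bound.*

Under (4), part (b) gives, for some $c>0$ and all large $x$,
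$$\limsup_{n\to\infty}\Pr\{n^{\alpha/(1+\alpha)}|\hat\Delta_{mr}-\Delta|>x\}\le\exp(-cx^{1+1/\alpha}).$$
The exponent $1+1/\alpha$ exceeds 2. By comparison, under regular variation IPW has a stable limit on the same scale, with tails of order $x^{-1-\alpha}$ (Ma and Wang 2020).

Trimming usually creates a bias that must be corrected before inference. The last theorem gives conditions under which self-trimming creates none to first order. Put $\hat\tau^2=\|\hat w_0\|_2^2+\|\hat w_1\|_2^2$.

**Theorem 4.** *Assume (C1)–(C3), (4) and $EH^{1+1/\alpha}<\infty$. Outcomes may be unbounded, but $\mathrm{Var}(Y_t\mid X)$ is bounded. For each $t$, suppose there is $c_t$ such that $m^t-c_t^Tg_t(\cdot,\theta_*)$ is bounded and tends to zero uniformly as $p_t\to0$. Then $\hat\tau/r_n(1)$ and its reciprocal are $O_p(1)$, and the following hold.*

*(a) If the outcomes lie in $[0,1]$, then $\limsup_n\Pr(|\hat\Delta_{mr}-\Delta|>x\hat\tau)\le2e^{-2x^2}$ for $x>0$.*

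*(b) If $Y-m^T(X)$ is $N(0,\sigma^2)$ given $(X,T)$, then $(\hat\Delta_{mr}-\Delta)/(\sigma\hat\tau)$ converges in distribution to $N(0,1)$.*

The regression condition holds if an outcome model converges to $m^t$. It also holds with every outcome model wrong, provided $m^t$ is bounded and has a limit as $p_t\to0$. In case (a), $\hat\Delta_{mr}\pm1.36\hat\tau$ has asymptotic coverage at least 95%, and requires no threshold, tail index or resampling.

## 4. Examples

**Example 1 (several models and infinite variance).** Let $X$ be an invertible affine function of $(Z,W)$. Suppose that $Z$ has density of exact order $e^{-\alpha|z|}$ with $0<\alpha<1$, that $W$ is bounded and independent of $Z$, and that $\pi=1/(1+e^{-Z})$. Then (4) holds.

Suppose the components of $g_t(\cdot,\theta_*)$ are linearly independent, and each is a polynomial in $X$, or a logistic or complementary log-log function of an affine index. Then (C3) holds, as shown in the Appendix.

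**Example 2 (a design in Wang 2019).** One design in the second simulation of that paper has
$$p_0=\exp\{-\exp(-0.6-0.5X_1-0.1X_2)\},$$
with $X_1$ bounded and $X_2$ normal. Hence $\Pr(p_0\le x)\ge\exp[-C\{\log\log(1/x)\}^2]$ for small $x$, and the semiparametric variance bound is infinite.

Since $b_0(1)>1/n$, we have $r_n(1)\ge\Pr(p_0\le1/n)/2$, which decays more slowly than every power of $n$. The extreme region is too remote to affect the reported simulations. Theorem 1 covers this design for bounded outcomes.

**Example 3 (normalization is not enough).** Assume (4), with Bernoulli$(1/2)$ outcomes independent of $X$. Normalize the true IPW weights to sum to one in each arm.

A given subject has $p_T(X)\le1/n$ with probability of order $n^{-1-\alpha}$. By Markov's inequality, the other inverse propensities in its arm then sum to at most $2n$ with probability at least $1/2$. Its weight is then at least $1/3$.

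Summing conditional variances over subjects gives a mean squared error of at least $cn^{-\alpha}$. Corollary 1 with $g_t=(1,\pi)^T$ gives the smaller order $n^{-2\alpha/(1+\alpha)}$.

**Example 4 (completion is needed for uniformity).** Put $a=n^{-1/2}$ and $g_t=(1,\pi)^T$. Let $\pi$ equal $a^2$, $1/2-a$ and $1/2+a$ with probabilities $a$, $(1-a)/2$ and $(1-a)/2$. Let $Y_1$ indicate the third group, and let $Y_0=0$.

With probability tending to one, nobody in the first group is treated. The sample mean of $\pi$ is $1/2-a/2+o_p(a)$, so (1) forces Wang's treated weights on the third group to sum to $1/4+o_p(1)$. Thus $\hat\Delta_{mr}-\Delta\to-1/4$ in probability. In contrast, $r_n(1)=O(a)$, so $\tilde\Delta-\Delta=O_p(n^{-1/2})$.

## 5. Discussion

The mechanism behind these results is one-sided. The likelihood prevents many weights from falling far below their inverse propensities. Because the weights sum to one, little mass remains for extreme weights.

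We have not studied the case where only an outcome model is correct and $\Gamma$ is large. The constants in Theorem 1 are not intended for numerical use, and Theorems 3 and 4 are pointwise in the distribution. We do not know whether the factor $\log n$ in Theorem 1 is necessary. Such a factor is unavoidable for logistic likelihood ratios over arbitrary designs (Chardon, Pathak and Zhivotovskiy 2026).

## Appendix

When the arm $t$ is fixed, we drop its subscript. Write $A_i=1(T_i=t)$ and $f_i=f(X_i)$, and define
$$\Lambda(f)=\sum_iA_i\log\frac{f_i}{p_i}-\sum_i(f_i-p_i),\qquad D(w)=\sum_iA_i(1-nw_ip_i)_+^2 .$$
We set $\Lambda(f)=-\infty$ unless $f$ is positive on the arm. For $x,y>0$,
$$\phi(x):=x-1-\log x\ge\tfrac12(1-x)_+^2,\qquad(1-xy)_+\le(1-x)_++(1-y)_+.\tag{A1}$$

The first lemma compares arbitrary weights with ridge weights, which are known in the bandit literature as implicit exploration (see Gabbianelli, Neu and Papini 2023).

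**Lemma 1.** *Fix $s\ge1$, and put $b=b_t(s)$, $r=r_{nt}(s)$ and $u_i=A_i/\{n(p_i+b)\}$. With probability at least $1-3e^{-s}$, simultaneously for all probability vectors $w$ and all imputations,*
$$\max\Big\{\Big|\sum_iw_i\tilde Y_i-EY_t\Big|,\ \|w\|_2,\ \tfrac12\|w-u\|_1\Big\}\le r\{7+2\sqrt{D(w)/s}\}.$$

**Proof:** Let $V$ be $Y_t$ or $1-Y_t$, and put $\xi=AV/(p+b)\ge0$. Then $E\xi\ge EV-r$ and $E\xi^2\le E\{1/(p+b)\}=nr^2/s$. Nonnegative variables satisfy $\Pr(\bar\xi\le E\xi-x)\le\exp\{-nx^2/(2E\xi^2)\}$ (Maurer 2003). Therefore, except with probability $2e^{-s}$, both choices of $V$ satisfy
$$\sum_iu_iV_i\ge EV-(1+\sqrt2)r.\tag{A2}$$
Adding the two inequalities gives $\sum_iu_i\ge1-5r$.

The variables $(nbu_i)^2$ lie in $[0,1]$, and their sum has mean at most $s$. By Chernoff's bound, the sum is at most $es$ except with probability $e^{-s}$. In that case $\|u\|_2\le2r/\sqrt s$. Since $(u_i-w_i)_+\le u_i(1-nw_ip_i)_+$, the Cauchy–Schwarz inequality gives
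$$\sum_i(u_i-w_i)_+\le2r\sqrt{D(w)/s}.\tag{A3}$$

Now $\sum w_i\tilde Y_i\ge\sum A_iw_iY_i$ and $1-\sum w_i\tilde Y_i\ge\sum A_iw_i(1-Y_i)$. So (A2) and (A3) bound the error on both sides. The other two bounds follow from
$$\sum_i(w_i-u_i)_+=1-\sum_iu_i+\sum_i(u_i-w_i)_+,\qquad\|w\|_2\le\|u\|_2+\sum_i(w_i-u_i)_+.\qquad\square$$

The bounds on the weights in Lemma 1 do not involve the outcomes. In the next lemma, the midpoint device is from van de Geer (1993), and the shrinking of a convex set is the argument used for universal portfolios (Blum and Kalai 1999).

**Lemma 2.** *Let $\mathcal F$ be a fixed class of complexity $\kappa$. Let $\Xi$ be the supremum of $\Lambda\{(p+f)/2\}$ over $f\in\mathcal F$ with $0\le f_i\le n$ for all $i$. Then $\Pr\{\Xi>8(\kappa+s)\}\le e^{-s}$ for $s\ge1$. In the linear case the restriction $f_i\le n$ can be dropped.*

**Proof:** Condition on the covariates. For a fixed positive vector $q$ and real $\lambda$, put $x_i=q_i/p_i$. Then
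$$\log Ee^{\lambda\Lambda(q)}\le\sum_ip_i\{x_i^\lambda-1-\lambda(x_i-1)\}.\tag{A4}$$

*VC case.* Round each $f_i$ up to a multiple of $1/n$. This lowers $\Lambda\{(p+f)/2\}$ by at most $1/2$. The rounded vector is determined by $n^3$ subgraph indicators, so Sauer's lemma allows at most $(n^3+1)^v\le n^{4v}$ such vectors. By (A4) with $\lambda=1$ and a union bound, $\Xi\le4\kappa+s+1/2$ with probability at least $1-e^{-s}$.

*Linear case.* Enlarge $\mathcal F$ to the linear space. The vectors $q=(p+f)/2$ with $0\le f_i\le N$ form a compact convex set $\mathcal C$ of dimension $k\le\kappa$. Put $\rho(q)=\frac12\sum(\sqrt{q_i}-\sqrt{p_i})^2$.

With $y=\sqrt{x_i}\ge2^{-1/2}$, the braces in (A4) equal $-(y-1)^2/2$ at $\lambda=1/2$. At $\lambda=-1/2$ they equal $(y-1)^2(y+2)/(2y)\le2(y-1)^2$. Using Jensen's inequality for the second bound,
$$Ee^{\Lambda/2}\le e^{-\rho},\qquad Ee^{-\Lambda/8}\le e^{\rho}.$$
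Integrate over $\mathcal C$ with respect to $k$-dimensional volume, and set
$$I=\int e^{\Lambda/2},\qquad I'=\int e^{-\Lambda/8-2\rho},\qquad J=\int e^{-\rho}.$$
Then $EI\le J$ and $EI'\le J$.

Let $q^*$ maximize $\Lambda$ on $\mathcal C$. Restrict $I$ to $\frac34q^*+\frac14\mathcal C$. Concavity and the Cauchy–Schwarz inequality give
$$I\ge4^{-k}e^{3\Lambda(q^*)/8}\int e^{\Lambda/8}\ge4^{-k}e^{3\Lambda(q^*)/8}J^2/I'.$$
Thus $Ee^{3\Lambda(q^*)/16}\le2^kE\sqrt{II'}/J\le2^k$. Apply Markov's inequality and let $N\to\infty$. $\square$

**Proof of Theorem 1:** Let $\tilde q$ be the implied propensity of $\tilde w$. By (2), $0\le\tilde q_i\le n$. If $f=c^Tg(\cdot,\hat\theta)$ is nonnegative on the sample, then (1) and (2) give
$$\Lambda(f)-\Lambda(\tilde q)\le\sum_iA_i(f_i/\tilde q_i-1)-\sum_if_i+n_t=n\sum_i(A_i-1)\tilde w_if_i\le0.$$
For any fitted propensity $f$, we have $\Lambda_1(f)+\Lambda_0(1-f)=\ell(f)-\ell(\pi)$. Hence $\Lambda_1(\tilde q_1)+\Lambda_0(\tilde q_0)\ge-\Gamma$.

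For $x>0$,
$$2\log\frac{1+x}2-\log x=-\log\Big\{1-\Big(\frac{x-1}{x+1}\Big)^2\Big\}\ge\frac14\Big(1-\frac1x\Big)_+^2 .$$
Take $x=\tilde q_i/p_i$ and sum over each arm to obtain
$$\sum_tD_t(\tilde w_t)\le8\sum_t\Lambda_t\{(p_t+\tilde q_t)/2\}+4\Gamma.\tag{A5}$$
By Lemma 2, the right side is at most $128S+4\Gamma$ except with probability $2e^{-s}$. Lemma 1 at level $S$, applied to both arms, proves the claims for the completed weights.

If $\hat w$ exists, then $\sum A_i\hat w_i/\tilde w_i=n\sum\hat w_i\tilde q_i=n_t$. The contribution of the arm to $G$ is therefore $\sum A_i\phi(\hat w_i/\tilde w_i)$. By (A1), $\sqrt{D(\hat w)}\le\sqrt{D(\tilde w)}+\sqrt{2G}$, and Lemma 1 gives the remaining claims. $\square$

**Proof of Theorem 2:** (a) Choose an arm attaining $r_n(s)$, and put $f=b/\{4(p+b)\}$. Give this arm Bernoulli outcomes with means $1/2\pm f(X)$, and give the other arm Bernoulli$(1/2)$ outcomes. The two values of $\Delta$ are $r_n(s)/4$ and $-r_n(s)/4$.

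The Kullback–Leibler divergence between the sample laws is at most $16nE(pf^2)\le s$. Any test between them therefore has maximal error at least $e^{-s}/4$ (Tsybakov 2009, Theorem 2.2). Apply this to the sign of $\check\Delta$.

(b) Suppose (5) holds, and let $P_0$ be the stated Bernoulli law, under which $\Delta=0$. Along a subsequence, $\check\Delta/r_n(1)$ converges in distribution to some $U$. As a limit of row sums of independent, identically distributed variables, $U$ is infinitely divisible (Feller 1971, Section XVII.1).

By (4) and (5), $\Pr(|U|>x)\le\exp(-cx^{1+1/\alpha})$ for large $x$. Hence $\log Ee^{\lambda U}=O(|\lambda|^{1+\alpha})$ as $|\lambda|\to\infty$. The Lévy–Khintchine formula (Sato 1999, Theorem 25.17), with Gaussian variance $\sigma_0^2$ and Lévy measure $\Pi$, gives
$$\log Ee^{\lambda U}+\log Ee^{-\lambda U}=\sigma_0^2\lambda^2+2\int(\cosh\lambda x-1)\,\Pi(dx)\ge\lambda^2\mathrm{Var}(U).$$
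Since $\alpha<1$, $U$ is a constant.

For fixed $s$, the alternative in (a) with $\Delta=r_n(s)/4$ has divergence at most $s/4$ from $P_0$. It is therefore contiguous to $P_0$, and $\check\Delta/r_n(1)$ tends to the same constant under it. But $r_n(s)/r_n(1)\asymp s^{\alpha/(1+\alpha)}$. For large $s$, this contradicts (5) at level 1. $\square$

**Proof of Theorem 3:** Write $U_n=O_e(1)$ if, for some $C$, $\limsup_n\Pr(U_n>Cs)\le e^{-s}$ for all $s\ge1$. This property is preserved under sums. With $\delta=\hat\theta-\theta_*$, (C1) and (C2) give $\|\delta\|^2\sum H_i^2=O_e(1)$ and $\|\delta\|\max_iH_i=o_p(1)$. By Lemma 1 and (3), it suffices to prove $D=O_e(1)$ in each arm.

(a) Write $\tilde q=c^Tg(\cdot,\hat\theta)$, and recall that $n^{-1}\sum|\tilde q_i|\le1$. Linear independence and the law of large numbers, uniformly over unit vectors, give $\|c\|\le C_1$ with probability tending to one. Put
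$$f=c^T\{g(\cdot,\theta_*)+\partial_\theta g(\cdot,\theta_*)\delta\}+C_1\|\delta\|^2H^2.$$
This function lies in a fixed finite-dimensional space, and Taylor's theorem gives $\tilde q\le f\le\tilde q+2C_1\|\delta\|^2H^2$. So
$$\Lambda\{(p+\tilde q)/2\}\le\Lambda\{(p+f)/2\}+C_1\|\delta\|^2\sum_iH_i^2.$$
Lemma 2 and (A5) complete the argument.

(b) Let $\hat p$ be the estimate of $p$ from the first model, and put
$$Q(c)=\Lambda\{\hat p+c^Tg(\cdot,\hat\theta)\}-\Lambda(\hat p).$$
This function is concave and upper semicontinuous, with $Q(0)=0$.

*Step 1: a neighbourhood of zero.* Let $\psi(x)=|x|-\log(1+|x|)$. It is convex, $\psi(x)/x^2$ decreases in $|x|$, and
$$\tfrac14\min(|x|,x^2)\le\psi(x)\le\min(|x|,x^2),\qquad\psi(x+y)\le2\psi(x)+2\psi(y).\tag{A6}$$
Put $\Psi(c)=nE\{p\psi(h_c/p)\}$. For $\|c\|\le1$, linear independence gives $\Psi(c)\ge nE\psi(h_c)\ge a_0n\|c\|^2$ with $a_0>0$.

Fix $R\ge1$, and let $B=\{c:\Psi(c)\le R\}$. For large $n$, this convex body lies in the ball of radius $\sqrt{R/(a_0n)}$. Choose $c_1,\dots,c_d\in B$ with maximal absolute determinant. By Cramer's rule, every point of $B$ has coordinates in $[-1,1]$ in this basis.

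Thus $F=\sum_j|h_{c_j}|$ bounds $|h_c|$ on $B$, and $F\le d\sqrt{R/(a_0n)}\,H$. Moreover,
$$nE\{p\psi(F/p)\}\le d^2R,\qquad nE\{F1(F>Mp)\}\le4d^2\zeta(M/d)R.$$
The second bound holds because some $|h_{c_j}|$ is at least $F/d$. Put $\eta=1/100$, and use (C3) to fix $M\ge1$ with $4d^2\zeta(M/d)\le\eta$. Let $\mathcal I=\{i:F_i\le Mp_i\}$.

*Step 2: bounds for $Q$.* The function $x-\psi(x)$ is increasing and 2-Lipschitz. It dominates $\log(1+x)$, with equality for $x\ge0$. Put $\hat h_c=c^Tg(\cdot,\hat\theta)$. With probability tending to one, at all sample points,
$$|\hat h_c-h_c|\le\|c\|\|\delta\|H,\qquad|\hat h_cp/\hat p-h_c|\le3\|c\|\|\delta\|H^2.$$
Hence, for $c\in B$,
$$\begin{aligned}Q(c)\le{}&\|c\|\|\delta\|\sum_i(6A_i/p_i+1)H_i^2+\sum_{i\notin\mathcal I}A_i\log(1+F_i/p_i)+\sum_{i\notin\mathcal I}F_i\\&+\sum_{i\in\mathcal I}(A_i-p_i)h_{ci}/p_i-\sum_{i\in\mathcal I}A_i\psi(h_{ci}/p_i).\end{aligned}$$
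Each bound below fails with probability at most $Ce^{-R/C}+o(1)$, where $C$ does not depend on $R$.

1. The first term is at most $\sqrt{R/a_0}\,\sqrt n\|\delta\|\{7EH^2+o_p(1)\}$. By (C1), this is at most $\eta R$.
2. The exponential of the second term has mean at most $\exp[nE\{F1(F>Mp)\}]\le e^{\eta R}$. So the term is at most $2\eta R$.
3. The third term has mean at most $\eta R$. Its variance is at most $(d^2R/a_0)E\{H^21(F>Mp)\}$, which tends to zero by dominated convergence. So it is at most $2\eta R$.
4. At $c=c_j$, the fourth term has centred summands bounded by $M$, and variance at most $4MR$. Bernstein's inequality bounds its absolute value by $\eta R/d$. By linearity it is at most $\eta R$ on $B$.
5. For the last sum, take a net of $\partial B$ with mesh $\nu=\eta/d^2$ in the maximum norm of the coordinates, with size bounded in terms of $d$. At a net point, the summands lie in $[0,M]$ and the mean is at least $(1-\eta)R$. Chernoff's bound makes the sum at least $R/2$. Similarly, $\sum_{\mathcal I}A_i\psi(\nu F_i/p_i)$ has mean at most $\eta R$ and is at most $2\eta R$. By (A6), the last sum is at least $R/4-2\eta R$ on all of $\partial B$.

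*Step 3: conclusion.* On these events, $Q\le6\eta R$ on $B$ and $Q\le8\eta R-R/4<0$ on $\partial B$. So $Q$ has a global maximizer $\hat c$ inside $B$.

Put $\hat q=\hat p+\hat h_{\hat c}$. The first-order condition says that the weights $A_i/(n\hat q_i)$, taken as zero off the arm, satisfy (1). They also satisfy the optimality condition (2), so they are Wang's weights. By (1) and (2),
$$Q(\hat c)=\sum_iA_i\phi(\hat p_i/\hat q_i).\tag{A7}$$
Since $(1-p_i/\hat p_i)_+\le\|\delta\|H_i$, (A1) gives $D(\hat w)\le4Q(\hat c)+2\|\delta\|^2\sum H_i^2$. As $R$ is arbitrary, the weights exist with probability tending to one and $D(\hat w)=O_e(1)$. We also obtain $\hat c=O_p(n^{-1/2})$ and $Q(\hat c)=O_p(1)$. $\square$

**Proof of Theorem 4:** Put $r=r_n(1)$ and $\varepsilon_i=Y_i-m^{T_i}(X_i)$. The assumptions give $n^{-1/2}=o(r)$ and $r\max_iH_i=o_p(1)$.

Let $w^\circ$ and $c^\circ$ be the versions of $\hat w$ and $\hat c$ computed at $(\hat\beta,\gamma_*)$. They depend only on covariates and treatments, and the proof of Theorem 3(b) applies to them.

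Let $u_i^0=A_i/(np_i)$. In Lemma 1, $E\|u^0-u\|_1=r_{nt}(s)$. Therefore both $w=\hat w$ and $w=w^\circ$ satisfy
$$\|w-u^0\|_1=O_p(r),\qquad\|w\|_2=O_p(r),\qquad\sum_iw_iH_i=O_p(1).\tag{A8}$$

*Step 1: outcome fitting is negligible.* Put $k_i=g(X_i,\hat\beta,\hat\gamma)-g(X_i,\hat\beta,\gamma_*)$. By (1) and (2),
$$\chi:=\sum_{i:A_i=1}\frac{(\hat w_i-w_i^\circ)^2}{\hat w_iw_i^\circ}=n\hat c^T\sum_i(w_i^\circ-n^{-1})k_i-nc^{\circ T}\sum_i(\hat w_i-n^{-1})k_i.$$
Now $k_i=\partial_\gamma g(X_i,\theta_*)(\hat\gamma-\gamma_*)+O(\|\delta\|^2H_i^2)$. By (A8) and the law of large numbers, $\sum(w_i-n^{-1})\partial_\gamma g(X_i,\theta_*)=o_p(1)$. The remainder contributes $O_p(n^{-1}\max_iH_i)$.

Both sums on the right are thus $o_p(n^{-1/2})$, and $\chi=o_p(1)$. It follows that $\hat w_i/w_i^\circ\to1$ uniformly on the arm, and
$$\Big|\sum_i(\hat w_i-w_i^\circ)\varepsilon_i\Big|\le\Big(\chi\sum_i\hat w_iw_i^\circ\varepsilon_i^2\Big)^{1/2}=o_p(r).$$

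*Step 2: the bias is negligible.* Put $h=c_t^Tg(\cdot,\theta_*)$. Calibration, (C2) and (A8) give $\sum\hat w_ih_i-Eh=O_p(n^{-1/2})$. Fix $z>0$, and split $m^t-h$ into its parts $f'$ on $\{p\le z\}$ and $f''$ on $\{p>z\}$.

Comparison with the ridge weights at $s=1$ gives $E|\sum u_i^0f_i'-Ef'|\le3r\|f'\|_\infty$. The three contributions are the distance between the weights, the ridge bias and the ridge standard deviation. By (A8), $\sum\hat w_if_i'-Ef'=\|f'\|_\infty O_p(r)$, with a probability bound uniform in $z$.

Next, $|\hat q_i-p_i|\le(\|\delta\|+\|\hat c\|)H_i$, which is uniformly $o_p(1)$. So $\sum_{p_i>z}|\hat w_i-u_i^0|=O_p(n^{-1/2})$, and $\sum\hat w_if_i''-Ef''=O_p(n^{-1/2})$. Letting $n\to\infty$ and then $z\to0$ gives $\sum\hat w_im^t(X_i)-EY_t=o_p(r)$.

*Step 3: the order of $\hat\tau$.* The upper bound is in (A8). By (A7), only $O_p(1)$ subjects have $\hat q_i>2\hat p_i$ in their own arm. Also $\hat p_i\le2p_i$ for all $i$, with probability tending to one.

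By (4), the number of subjects with $p_{T_i}(X_i)\le Nn^{-1/(1+\alpha)}$ is binomial with mean at least $cN^{1+\alpha}$. For large $N$, with probability arbitrarily close to one, some weight is therefore at least $n^{-\alpha/(1+\alpha)}/(4N)$. Hence $r/\hat\tau=O_p(1)$.

Combining the three steps,
$$\frac{\hat\Delta_{mr}-\Delta}{\hat\tau}=\frac{\sum_i(w_{1i}^\circ-w_{0i}^\circ)\varepsilon_i}{(\|w_0^\circ\|_2^2+\|w_1^\circ\|_2^2)^{1/2}}+o_p(1).$$
Condition on the covariates and treatments. Hoeffding's inequality gives (a), and in case (b) the leading term is exactly $N(0,\sigma^2)$. $\square$

**Proof for Example 1:** By symmetry, take $p=\pi$. Let $h=h_c$ with $\|c\|\le1$, and let $N_c$ be the denominator in (C3), so that $N_c\ge a_0\|c\|^2$. On $\{Z>0\}$ we have $p\ge1/2$, and this region contributes at most $2Eh^2/M\le CN_c/M$ to the numerator.

On $\{z\le0\}$, Taylor expansion of the links gives $h=h'+O(\|c\|e^z)$. Here $h'$ depends linearly on $c$ and lies in a fixed finite-dimensional space. That space is spanned by functions $z^je^{az}k(w)$ with $a\ge0$ and $k$ bounded, and may be taken to be closed under shifts in $z$.

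Put $\sigma(z)=\int_{z-1}^zE|h'(y,W)|\,dy$. Equivalence of norms on this space gives $|h'(z,W)|\le C\sigma(z)$ almost surely, and $\sigma(0)\le C$. Since every $a\ge0$, left shifts have polynomially bounded norm. Hence $\sigma(z-y)\le Ce^{\alpha y/2}\sigma(z)$ for $y\ge0$.

Let $z_0$ be the largest $z\le0$ with $\sigma(z)\ge e^z$. If there is none, then $|h|\le Cp$ on $\{z\le0\}$, and this region contributes nothing for large $M$. Otherwise $\sigma(z_0)\asymp e^{z_0}$, and $|h|\le Cp$ on $(z_0,0]$. At $z=z_0-y$ we have $|h|\le Ce^{z_0+\alpha y/2}$ and $|h|/p\le Ce^{2y}$.

So for large $M$, the event $|h|>Mp$ requires $y\ge\frac12\log M-C$. Integration gives a contribution of at most $CM^{-\alpha/4}e^{(1+\alpha)z_0}$. Finally, Jensen's inequality on $[z_0-1,z_0]$ and (A6) give
$$e^{(1+\alpha)z_0}\le CE\{p\psi(h'/p)1(Z\le0)\}\le C(N_c+\|c\|^2)\le CN_c.$$
Thus $\zeta(M)\le CM^{-\alpha/4}$ for large $M$. $\square$
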